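# RATE OPTIMAL LACK-OF-FIT TESTING UNDER UNKNOWN HETEROSCEDASTICITY, LONG MEMORY GAUSSIAN DESIGN AND LONG MEMORY ERRORS

Claude

*Autonomous unpublished manuscript*

We construct a lack-of-fit test for a linear parametric regression model with an unknown scale function $\sigma$ and errors independent of the design. Its level is guaranteed in finite samples for every stationary design, every $\sigma>0$ and every error sequence in which both signs occur with at least a prescribed frequency. Its power is studied for a class of long memory (LM) Gaussian designs and for errors with a regular empirical distribution, including LM moving averages with a bounded, positive and continuous innovation density. Under growth and tail conditions, the test detects departures from the span of the regressors and $\sigma$ at the rates known for independent data, whatever the memory parameters. These are $n^{-1/2}$ in each fixed direction and $(\sqrt{\log\log n}/n)^{2s/(4s+d)}$ over Hölder departures of unknown order $s>d/4$ that make a positive angle with this span. In the remaining direction $\sigma$, a second test attains the rate $n^{H-1}$ for moving average errors whose LM parameter $H$ has a known upper bound below one. For Gaussian LM errors, none of the three rates can be improved.

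**1. Introduction.** Suppose one observes $n$ consecutive values of a process $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$ such that

$$Y_t=\mu(X_t)+\sigma(X_t)u_t. \tag{1.1}$$

Here $\mu$ and $\sigma>0$ are unknown Borel functions, and $\{u_t\}$ is independent of $\{X_t\}$. Given a vector $r=(r_1,\ldots,r_q)'$ of known functions, we wish to test

$$H_0:\ \mu=\beta'r\quad\text{for some }\beta\in\mathbb R^q.$$

In the case of main interest, the design is Gaussian with auto-covariances of order $k^{2h-2}$, $1/2<h<1$, and

$$u_t=\sum_{i\ge0}\psi_i\varepsilon_{t-i},\qquad \psi_0\ne0,\quad \psi_i\sim Ci^{H-3/2},\quad 1/2<H<1, \tag{1.2}$$

with standardized i.i.d. innovations $\varepsilon_t$.

Guo and Koul [9] studied this problem for $d=1$. Their test uses the process

$$\widetilde{\mathcal V}_n(x):=\sum_t\tilde e_tI(X_t\le x), \tag{1.3}$$

where $\tilde e_t$ are the least squares residuals. They showed that, under $H_0$, $n^{-H}\widetilde{\mathcal V}_n$ converges to a normal multiple of a nonrandom function. The test requires estimators of $\sigma$, $H$ and a spectral constant. Its consistency is obtained provided these remain consistent under the alternative, and it is unavailable when $\sigma$ lies in the span of $r$. Moreover, a departure from $H_0$ of size $o(n^{H-1})$ leaves the limit of $n^{-H}\widetilde{\mathcal V}_n$ unchanged. For $H$ near one, this rate is extremely slow.

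We ask how much of this loss is unavoidable. The answer is that it is confined to the single direction $\sigma$. We prove the following.

(i) There is a test that estimates no nuisance parameter and has level $\alpha$ in finite samples for every stationary design and every $\sigma$. The errors may be any sequence whose proportion of nonpositive terms lies in a prescribed interval $[\eta,1-\eta]$ (Theorem 2.1).

(ii) Under Assumptions 1–3 below (a regular Gaussian design, polynomial growth of $r/\sigma$ and a regular empirical distribution of the errors), this test detects at the rate $n^{-1/2}$ every departure $\sigma\delta$ outside the span of $r$ and $\sigma$, with $\delta$ of polynomial growth. It also attains the adaptive minimax rate of the i.i.d. case over Hölder classes, subject to an angle and tail condition. The values of $H$ and $h$ are unrestricted, and $\sigma$ need not be continuous (Theorem 3.1 and Corollary 3.1).

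(iii) Consider $\mu=\beta'r+\theta_n\sigma+\nu_n\sigma\delta$, with $r,\sigma,\sigma\delta$ linearly independent and $\theta_n,\nu_n$ bounded. Suppose in addition that (1.2) holds with $H\le\bar H<1$, $\bar H$ known, and that $\sigma$ has polynomial growth. Then one test of asymptotic level $\alpha$ has power tending to one whenever

$$n^{1-H}|\theta_n|+n^{1/2}|\nu_n|\to\infty \tag{1.4}$$

(Theorem 5.1). For Gaussian errors with spectral density at least $c|\lambda|^{1-2H}$, (1.4) is necessary for any test, and the adaptive rate in (ii) is optimal (Theorem 4.1).

Among earlier tests under LM, those of [17] use (1.3) with constant $\sigma$, and [12] develops a bootstrap for a supremum statistic. Kernel tests are studied in [6] for an LM design with i.i.d. errors, and in [7] for LM errors with an i.i.d. or fixed design. The case in which both have LM is left open in Remark 2.1 of [7]. For independent data, the adaptive rate is due to [23]; see [13, 14] for regression.

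Several ingredients of our test are known. Signs remove heteroscedasticity, as in [4] and [14]. Suppressing low frequencies restores the rate $n^{1/2}$ for slopes [20]. In homoscedastic random design estimation, LM errors affect only the level of the curve [5, 18, 25]. The quadratic form we use is of the type in [28]. It is calibrated by the time shift method of Harris [11]; see also [27], and see [26] for finite sample independence tests with optimal rates under summable mixing. The main new work is the power analysis. It must be uniform over all candidate parameters, must control the shifted statistics under the alternative, and cannot use mixing of either process.

Section 2 defines the test, and Section 3 studies its power. Section 4 gives lower bounds, and Section 5 treats the direction $\sigma$. The longer proofs are in the Appendix.

Below, $X$ is an independent copy of $X_0$, and $P_u$ is the conditional probability given the errors. The norm and inner product of $L_2(\mathbb R^d,dx)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, while $\|\cdot\|_p$ is the $L_p$ norm of a random variable. Linear relations between functions are understood a.e. The constant $C$ may change from line to line.

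**2. The test and its level.** Fix $0<\alpha<1$ and $0<\eta<1/2$. Let $n\ge4$, $m:=\lfloor n/4\rfloor$ and $N:=n-2m-1$, and number the observations $t=-m,\ldots,N+m$. For $b\in\mathbb R^q$, put

$$S_t(b):=I(Y_t\le b'r(X_t)),\qquad \nabla S_t(b):=S_t(b)-S_{t-1}(b).$$

For $j\ge1$, divide $\mathbb R^d$ into dyadic cubes of side $2^{-j}$, and let $D_j:=2^{jd}$. Let $\mathcal H_j$ be the space of square integrable functions that are constant on each cube. Set $K_j(x,y):=D_j$ if $x$ and $y$ lie in the same cube, and $K_j(x,y):=0$ otherwise. With $\zeta_t:=K_j(X_t,\cdot)-K_j(X_{t-1},\cdot)$, define

$$T_{j,a}(b):=\frac1N\sum_{\substack{1\le i,t\le N\\|i-t|\ge2}}\nabla S_i(b)\,\nabla S_t(b)\,\langle\zeta_{i+a},\zeta_{t+a}\rangle. \tag{2.1}$$

Note that $\langle K_j(x,\cdot),g\rangle=g(x)$ for $g\in\mathcal H_j$. The statistic $T_{j,0}$ measures the association between changes of the residual sign and movements of the design. For $a\neq0$, $T_{j,a}$ is the same statistic with the design displaced in time.

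Let $L=L_n\ge2$ be integers with $L\to\infty$ and $L=O(\log n)$. Put

$$k_j:=\lceil j(j+1)/\alpha\rceil,\qquad \mathcal A_j:=\{kL:k\in\mathbb Z,\ |k|\le k_j\}.$$

Call $j$ *admissible* if $D_j\le n/\log n$ and $k_jL\le m$. For large $n$, the first condition implies the second. Let $\mathcal C_n$ be the set of all $b\in\mathbb R^q$ such that

$$\eta\le\frac1N\sum_{t=1}^NS_t(b)\le1-\eta,\qquad T_{j,0}(b)\le\max_{a\in\mathcal A_j\setminus\{0\}}T_{j,a}(b)\quad\text{for all admissible }j. \tag{2.2}$$

The test $\Psi_n$ rejects $H_0$ when $\mathcal C_n$ is empty. The first condition in (2.2) excludes values of $b$ for which nearly all residuals have the same sign. Since $b$ enters only through the signs, there are only $O(n^q)$ cases to examine.

Let $F_n(y):=N^{-1}\sum_{t=1}^NI(u_t\le y)$.

THEOREM 2.1. *Suppose (1.1) holds with $\mu=\beta'r$, and $\{X_t,t\in\mathbb Z\}$ is strictly stationary. Then, for every $n\geq 4$, every $\sigma>0$ and every error sequence with $\eta\le F_n(0)\le1-\eta$,*

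$$P_u(\Psi_n\text{ rejects})\le P_u(\beta\notin\mathcal C_n)\le\alpha.$$

PROOF. We use the argument of [11]. Given the errors, $S_t(\beta)=I(u_t\le0)$ is nonrandom, and $\beta$ meets the first condition in (2.2). The sequence $T_{j,kL}(\beta)$, $k\in\mathbb Z$, is therefore stationary. Let $E_k$ be the event that its $k$th term strictly exceeds all other terms within distance $k_j$. The events $E_0,\ldots,E_{k_j}$ are disjoint and equally likely, so $P_u(E_0)\le\alpha/\{j(j+1)\}$. Now sum over $j$. □

In particular, the unconditional size is at most $\alpha+o(1)$ for stationary ergodic errors with $\eta<P(u_0\le0)<1-\eta$.

**3. Power of the test.** We need the following assumptions.

ASSUMPTION 1. The design is a stationary Gaussian process. Its auto-covariance matrices satisfy, for some $1/2<h<1$,

$$|\gamma_X(k)|\le C(1+|k|)^{2h-2},\qquad \sum_k|\gamma_X(k+1)-\gamma_X(k)|<\infty.$$

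Moreover, for some $\tau>0$, $\operatorname{Var}(\sum_tc_t'X_t)\ge2\tau^2\sum_t|c_t|^2$ for all finitely supported sequences $c_t\in\mathbb R^d$.

The last condition holds if the spectral density is bounded away from zero. Assumption 1 covers fractional Gaussian noise and FARIMA processes with invertible ARMA part, for every LM parameter in $[1/2,1)$. It also covers nonsingular linear transformations of vectors of independent such processes.

ASSUMPTION 2. The function $|r(x)|/\sigma(x)$ is bounded by a polynomial in $|x|$.

For $B\ge1$, let $\mathcal U_n(B)$ be the set of error sequences such that

$$B^{-1}\min(|y-c|,1)-Bn^{-1/2}\le|F_n(y)-F_n(c)|\le B|y-c|+Bn^{-1/2} \tag{3.1}$$

for all $y\in\mathbb R$ and all quantiles $c=F_n^{-1}(p)$ with $\eta/4\le p\le1-\eta/4$.

ASSUMPTION 3. $\lim_{B\to\infty}\liminf_nP(u\in\mathcal U_n(B))=1$.

Condition (3.1) is unaffected by a reordering of $u_1,\ldots,u_N$, so it places no restriction on their arrangement in time. The next lemma is proved in the Appendix.

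LEMMA 3.1. *Suppose $u_t=u_t^0+\varepsilon_t$ is adapted to a filtration $\mathcal F_t$, $u_t^0$ is $\mathcal F_{t-1}$-measurable, and $\sup_tE|u_t^0|<\infty$. Suppose $\varepsilon_t$ is independent of $\mathcal F_{t-1}$ and has a fixed density that is bounded, positive and continuous. Then Assumption 3 holds. In particular, it holds under (1.2), for every $H$, if the innovations have such a density.*

Let $\varphi$ be the density of $X$, and let $\omega(x):=e^{-|x|}$. Write $\|f\|_\varphi^2:=\int f^2\varphi$ and $\|f\|_\omega^2:=\int f^2\omega$. Define

$$\mathcal L:=\operatorname{span}\{1,r_1/\sigma,\ldots,r_q/\sigma\},\qquad \varrho(\delta):=\inf_{\ell\in\mathcal L}\|\delta-\ell\|_\varphi.$$

We consider regression functions of the form

$$\mu=\beta'r+\theta\sigma+\sigma\delta,\qquad |\delta(x)|\le M(1+|x|)^M,\qquad \|\delta\|_\omega\le M\varrho(\delta), \tag{3.2}$$

with arbitrary $\beta$ and $\theta$. The last inequality says that $\delta$ makes a positive angle with $\mathcal L$ and is not concentrated far in the tails of the design. Finally, put

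$$v_b:=\frac{b'r-\mu}{\sigma},\qquad \lambda_{n,j}:=\min\Big\{j^2D_j,\ \sqrt{D_j\log(j+1)}+\log^2n\Big\}.$$

Thus $S_t(b)=I(u_t\le v_b(X_t))$. The main result is the following:

THEOREM 3.1. *Suppose (1.1) and Assumptions 1 and 2 hold, and fix $M,B\ge1$. There exist $\kappa>0$ and $j_0$, and for each $\epsilon>0$ constants $C$ and $n_0$, with the following property. Let $n\ge n_0$, let $j\ge j_0$ be admissible, let $u\in\mathcal U_n(B)$, and let $\mu$ satisfy (3.2) and*

$$\inf_{g\in\mathcal H_j}\|\delta-g\|_\varphi\le\kappa\varrho(\delta). \tag{3.3}$$

*Then, with $P_u$-probability at least $1-\epsilon$,*

$$\operatorname{Var}v_b(X)\le C\lambda_{n,j}/n\qquad\text{for all }b\in\mathcal C_n. \tag{3.4}$$

*In particular, $P_u(\Psi_n\text{ rejects})\ge1-\epsilon$ whenever $\varrho^2(\delta)>C\lambda_{n,j}/n$.*

The probabilistic part of the proof is the next lemma, which is proved in the Appendix. It requires nothing of $\mu$, $\sigma$ or the errors. Let

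$$\mathcal E(f,g):=E\{f(X_1)-f(X_0)\}\{g(X_1)-g(X_0)\}.$$

LEMMA 3.2. *Suppose Assumption 1 holds, and let $\epsilon>0$. There are $C_\epsilon$ and $n_0$, free of $\mu$, $\sigma$, $u$ and $j$, such that for $n\ge n_0$ and each admissible $j$ the following holds with $P_u$-probability at least $1-\epsilon$. For all $b\in\mathcal C_n$, $c\in\mathbb R$ and $g\in\mathcal H_j$, with $\Delta(x):=F_n(v_b(x))-F_n(c)$,*

$$\eta-\epsilon\le\int F_n(v_b(x))\varphi(x)\,dx\le1-\eta+\epsilon, \tag{3.5}$$

$$\mathcal E(\Delta,g)\le\|g\|\big\{\epsilon\|\Delta\|_\omega+C_\epsilon(\lambda_{n,j}/n)^{1/2}\big\}. \tag{3.6}$$

PROOF OF THEOREM 3.1. For any $b$ and $c$, the function $w:=v_b-c$ equals $\ell-\delta$ for some $\ell\in\mathcal L$. Hence $z:=\|w\|_\varphi\ge\varrho(\delta)$. Taking $c=Ev_b(X)$ shows that the last claim follows from (3.4).

Since $\varphi\le C\omega$, (3.2) gives $\|\delta\|_\varphi\le C\|\delta\|_\omega\le Cz$, and so $\|\ell\|_\varphi\le Cz$. All norms on $\mathcal L$ are equivalent. Therefore, by Assumption 2,

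$$\|w\|_\omega\le Cz,\qquad |w|\le C_G(1+z)\ \text{ a.e. on each bounded set }G. \tag{3.7}$$

Also, $\varphi/\omega\to0$ at infinity. So for each $\kappa>0$ there is a cube $G_\kappa$ with integer vertices, free of $b$, $c$ and $\mu$, such that

$$\|wI_{G_\kappa^c}\|_\varphi\le\kappa z. \tag{3.8}$$

Fix a cube $G\supset G_{1/2}$ with $P(X\notin G)\le\eta/4$. Let $E_G$ denote integration with respect to the law of $X$ given $X\in G$.

Work on the event of Lemma 3.2, applied with some $\epsilon'\le\min(\epsilon,\eta/2)$ to be chosen. Let $b\in\mathcal C_n$. By (3.5), $\bar F:=E_GF_n(v_b)$ lies in $[\eta/4,1-\eta/4]$. Take $c:=F_n^{-1}(\bar F)$. We may assume $z>0$, and we put $z_*:=\min(z,1)$. The upper bound in (3.1), together with (3.7) and $|\Delta|\le1$, yields

$$|F_n(c)-\bar F|\le Bn^{-1/2},\qquad \|\Delta\|_\omega\le C(z_*+n^{-1/2}). \tag{3.9}$$

We first bound $\mathcal E(\Delta,w)$ from below. Because $\Delta$ is a nondecreasing function of $w$, we have $\{\Delta(x)-\Delta(y)\}\{w(x)-w(y)\}\ge0$ for all $x,y$. On $G\times G$, the density of $(X_0,X_1)$ is bounded away from zero. Hence, for some $c_0>0$,

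$$\mathcal E(\Delta,w)\ge c_0E_G[\{F_n(v_b)-\bar F\}w]\ge c_0E_G[\Delta w]-Cn^{-1/2}z.$$

By the lower bound in (3.1) and by (3.7), a.e. on $G$,

$$\Delta w=|\Delta||w|\ge\frac{w^2}{C(1+z)}-Bn^{-1/2}|w|.$$

Since $E_Gw^2\ge3z^2/4$ by (3.8), there is a $c_1>0$ such that

$$\mathcal E(\Delta,w)\ge z(c_1z_*-Cn^{-1/2}). \tag{3.10}$$

Next we approximate $w$ by a step function. Given $0<\kappa<1$, choose $j_0$ so that every $\ell\in\mathcal L$ is within $\kappa\|\ell\|_\varphi$ of $\mathcal H_{j_0}$ in the norm $\|\cdot\|_\varphi$. This is possible because $\mathcal L$ is finite-dimensional. By (3.3), some element of $\mathcal H_j$ is within $C\kappa z$ of $w$. Let $g$ be its product with $I_{G_\kappa}$. By (3.8),

$$g\in\mathcal H_j,\qquad \|w-g\|_\varphi\le C\kappa z,\qquad \|g\|\le C_\kappa z,$$

where $C$ is free of $\kappa$. Clearly $|\mathcal E(\Delta,w-g)|\le4\|\Delta\|_\varphi\|w-g\|_\varphi$. Combine this with (3.6), (3.9) and (3.10), and divide by $z$, to obtain

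$$c_1z_*\le(C\kappa+C_\kappa\epsilon')z_*+C_{\kappa,\epsilon'}(\lambda_{n,j}/n)^{1/2}.$$

Choose first $\kappa$ and then $\epsilon'$ so that $C\kappa$ and $C_\kappa\epsilon'$ are both at most $c_1/4$. Then $z_*^2\le C\lambda_{n,j}/n$. This bound tends to zero uniformly over admissible $j$, so $z=z_*$ for large $n$. Since $\operatorname{Var}v_b(X)\le z^2$, (3.4) follows. □

Let $\mathcal F(s,M,\rho)$ be the set of all $\delta$ whose Hölder norm of order $s$ on $\mathbb R^d$, including the supremum norm, is at most $M$, and which satisfy $\|\delta\|_\omega\le M\varrho(\delta)$ and $\varrho(\delta)\ge\rho$. Put

$$\rho_n(s):=\big(\sqrt{\log\log n}/n\big)^{2s/(4s+d)}.$$

COROLLARY 3.1. *Suppose (1.1) and Assumptions 1–3 hold.*

(a) *Let $\delta\notin\mathcal L$ have polynomial growth, and let $\mu=\beta_n'r+\theta_n\sigma+\nu_n\sigma\delta$, with $\nu_n$ bounded and $n^{1/2}|\nu_n|\to\infty$. Then $P(\Psi_n\text{ rejects})\to1$.*

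(b) *For all $s>d/4$, $M\ge1$ and $\epsilon>0$, there is a $C_*$ such that, for all large $n$, $P(\Psi_n\text{ rejects})\ge1-\epsilon$ for every $\mu=\beta'r+\theta\sigma+\sigma\delta$ with $\delta\in\mathcal F(s,M,C_*\rho_n(s))$.*

(c) *If $\mu=\beta'r$ and $r_1,\ldots,r_q,\sigma$ are linearly independent, then $\sup_{b\in\mathcal C_n}|b-\beta|=O_p(n^{-1/2})$, with $\sup\emptyset:=0$.*

PROOF. By Assumption 3, we may take $u\in\mathcal U_n(B)$ for a fixed $B$. In (a), the function $\nu_n\delta$ satisfies (3.2) and (3.3) with fixed $M$ and $j$, and then $\lambda_{n,j}$ is bounded. For (c), take $\delta=0$ and $j=j_0$, and note that the covariance matrix of $r(X)/\sigma(X)$ is nonsingular.

For (b), choose $j$ with $2^{-js}\asymp\rho_n(s)$. Since $s>d/4$, this $j$ is admissible for large $n$, and $\lambda_{n,j}/n\le C\rho_n^2(s)$. It remains to verify (3.3). That histograms suffice for testing at any smoothness is known; compare [2].

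Choose a cube $G$ with integer vertices such that $\|\delta I_{G^c}\|_\varphi\le\kappa\varrho(\delta)/2$ throughout the class. For a fixed integer $l$, let $\delta_1$ be the piecewise Taylor approximation of $\delta$ on the dyadic cubes of side $2^{l-j}$ in $G$, extended by zero. Then $\|\delta I_G-\delta_1\|\le C2^{(l-j)s}$. Let $g$ be the projection of $\delta_1$ on $\mathcal H_j$. By scaling and the equivalence of norms on polynomials of bounded degree, $\|\delta_1-g\|\le C2^{-l}\|\delta_1\|$. Since $\|\delta I_G\|\le C\varrho(\delta)$, we get

$$\|\delta I_G-g\|_\varphi\le C2^{-l}\varrho(\delta)+C2^{ls}\rho_n(s).$$

Taking first $l$ and then $C_*$ large gives (3.3). □

REMARK 3.1. Suppose no nonzero element of $\mathcal L$ vanishes outside a given compact set $G$, as is the case when $r$ and $\sigma$ are real analytic. Then every $\delta$ supported in $G$ satisfies $\|\delta\|_\omega\le M\varrho(\delta)$ with one and the same $M$. Indeed, $\|\ell\|_\varphi\le C\|\ell I_{G^c}\|_\varphi\le C\|\delta-\ell\|_\varphi$ for all $\ell\in\mathcal L$.

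REMARK 3.2. Part (c) applies to the model simulated in [9], where $r(x)=(1,x)'$ and $\sigma^2(x)=1+x^2$. There the least squares intercept converges at the rate $n^{H-1}$, and the slope has a nonnormal limit when $H\wedge h>3/4$. The confidence set $\mathcal C_n$ has diameter $O_p(n^{-1/2})$ for all $H$ and $h$.

REMARK 3.3. These are statements about rates. The test is conservative, its constants have not been optimized, and we make no claim about its power in small samples.

**4. Lower bounds.** The following bounds hold even when $\beta$, $\sigma$ and the laws of both processes are known. Let $P_0$ be the law of the data when $\mu=\beta'r$. The proof is in the Appendix.

THEOREM 4.1. *Suppose (1.1) and Assumptions 1 and 2 hold. Let $\{u_t\}$ be a centered stationary Gaussian process with spectral density $f_u(\lambda)\ge c|\lambda|^{1-2H}$ on $[-\pi,\pi]$, where $c>0$ and $1/2<H<1$. Consider any sequence of tests with $\limsup_nP_0(\text{reject})\le\alpha$.*

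(a) *Let $\mu=\beta'r+\theta_n\sigma+\nu_n\sigma\delta$, with $\|\delta\|_\varphi<\infty$. If the power tends to one, then (1.4) holds. If the left side of (1.4) tends to zero, then the power is at most $\alpha+o(1)$.*

(b) *For $d/4<s_1<s_2$, there are $M$ and $c_*>0$ such that, with $\mu=\beta'r+\sigma\delta$,*

$$\limsup_n\ \inf_{s_1\le s\le s_2}\ \inf_{\delta\in\mathcal F(s,M,c_*\rho_n(s))}P(\text{reject})\le\alpha.$$

**5. Departures in the direction of $\sigma$.** Adding $\theta\sigma$ to $\mu$ is the same as adding $\theta$ to every error. To detect such a departure one must use the fact that the errors are centered. We do this with a self-normalized form of (1.3); see [22] for self-normalization in general.

In this section the observations are numbered $1,\ldots,n$, and the inequality in (1.3) is read coordinatewise. Let $\|\cdot\|_*$ be the $L_2$ norm under the standard normal law on $\mathbb R^d$. Put $\iota_t:=1$ for $t\le n/2$ and $\iota_t:=-1$ otherwise. Fix $\bar H<1$. The test $\Psi_n'$ rejects when

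$$\|\widetilde{\mathcal V}_n\|_*\cdot\frac1n\sum_t|\tilde e_t|>\frac{\cot(\pi\alpha/2)}{(4^{1-\bar H}-1)^{1/2}}\Big(\frac1n\sum_t\tilde e_t^2\Big)^{1/2}\Big|\sum_t\iota_t\tilde e_t\Big|. \tag{5.1}$$

Let $\Psi_n^*$ reject when $\Psi_n$ or $\Psi_n'$ does, each being used with $\alpha/2$ in place of $\alpha$.

THEOREM 5.1. *Suppose (1.1), (1.2) and Assumptions 1–3 hold, with $H\le\bar H$ and $\eta<P(u_0\le0)<1-\eta$. Suppose $r_1,\ldots,r_q$ are linearly independent and $\sigma$ has polynomial growth.*

(a) *Under $H_0$, $\limsup_nP(\Psi_n^*\text{ rejects})\le\alpha$.*

(b) *Suppose $\sigma\notin\operatorname{span}(r)$, and let $\delta\notin\mathcal L$ have polynomial growth. If $\mu=\beta'r+\theta_n\sigma+\nu_n\sigma\delta$, with $\theta_n,\nu_n$ bounded and satisfying (1.4), then $P(\Psi_n^*\text{ rejects})\to1$.*

(c) *The test $\Psi_n^*$ is consistent against every fixed $\mu\notin\operatorname{span}(r)$ such that $\mu/\sigma$ has polynomial growth.*

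PROOF. For $f\in L_2(\varphi)$, let $f^\perp$ be its residual after projection on $\operatorname{span}(r)$, and put $J_f(x):=Ef^\perp(X)I(X\le x)$. Then $\|J_f\|_*\le\|f\|_\varphi$, and $\|J_f\|_*=0$ only if $f^\perp=0$.

The maximal correlation of $X_0$ and $X_k$ equals their largest canonical correlation ([16], Chapter 10), which tends to zero. Also $Eu_0u_k=O(k^{2H-2})$. Hence, uniformly in $f$ and in constants $|c_t|\le1$,

$$E\Big[\sum_tc_t\{f(X_t)-Ef(X)\}u_t\Big]^2=o(n^{2H})\|f\|_\varphi^2.$$

Apply this to $\sigma$, $r\sigma$ and $\sigma I(\cdot\le x)$, and use the Ergodic Theorem. Under $H_0$, the least squares estimator has error $O_p(n^{H-1})$, and $\sum_t\iota_tr(X_t)=o_p(n)$. As in [9], we obtain

$$\Big\|\widetilde{\mathcal V}_n-J_\sigma\sum_tu_t\Big\|_*=o_p(n^H),\qquad \sum_t\iota_t\tilde e_t=E\sigma(X)\sum_t\iota_tu_t+o_p(n^H). \tag{5.2}$$

The normalized partial sums of (1.2) converge in finite-dimensional distributions to fractional Brownian motion ([8], Chapter 4). Thus $n^{-H}(\sum u_t,\sum\iota_tu_t)$ converges in law to a positive multiple of $(Z_1,(4^{1-H}-1)^{1/2}Z_2)$, with $Z_1,Z_2$ independent $N(0,1)$ variables. Moreover,

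$$n^{-1}\sum|\tilde e_t|\to_pE\sigma(X)E|u_0|,\qquad n^{-1}\sum\tilde e_t^2\to_p\|\sigma\|_\varphi^2Eu_0^2.$$

In the limit, (5.1) therefore implies $|Z_1/Z_2|\geq\cot(\pi\alpha/2)$, an event of probability $\alpha$. Together with Theorem 2.1, this proves (a).

For (b), by Corollary 3.1(a) and passage to subsequences, we may assume that $\nu_n=O(n^{-1/2})$, $n^{1-H}|\theta_n|\to\infty$ and $\theta_n\to\theta$. Then $\nu_n=o(|\theta_n|)$. The residuals are linear in the responses, so (5.2) and the Ergodic Theorem give

$$\|\widetilde{\mathcal V}_n\|_*=n|\theta_n|\{\|J_\sigma\|_*+o_p(1)\},\qquad \sum_t\iota_t\tilde e_t=o_p(n|\theta_n|).$$

Also $n^{-1}\sum\tilde e_t^2=O_p(1)$, and $n^{-1}\sum|\tilde e_t|\to_pE|\theta\sigma^\perp(X)+\sigma(X)u_0|>0$. Since $\|J_\sigma\|_*>0$, (5.1) holds with probability tending to one.

Part (c) follows from Corollary 3.1(a) if $\mu/\sigma\notin\mathcal L$. Otherwise it follows from the preceding argument with $\nu_n=0$. □

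For Gaussian FARIMA$(0,H-1/2,0)$ errors, for example, Theorems 4.1 and 5.1 both apply. Under their conditions, (1.4) is then necessary and sufficient for consistent detection.

## APPENDIX

Up to the end of the proof of Lemma 3.2, Assumption 1 holds, the errors are fixed, $j$ is admissible and $D:=D_j$. All constants and $O_p$ bounds are uniform in $\mu$, $\sigma$, $u$ and $j$. Note that $|\mathcal A_j|\le Cj^2\le C\log^2n$. Outer probabilities may be used for suprema over $b$.

By Assumption 1, we may write

$$X_t=W_t+\tau Z_t,$$

where $Z_t$ are i.i.d. standard normal vectors and $W$ is an independent stationary Gaussian process. The auto-covariances of $W$ obey the first two bounds in Assumption 1, and $\operatorname{Var}(W_1-W_0)$ is nonsingular. Let $E_W$ and $P_W$ denote conditioning on $W$. Given $W$, the $X_t$ are independent with densities $f_t(x):=\phi_\tau(x-W_t)$, where $\phi_\tau$ is the $N(0,\tau^2I)$ density. We have

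$$f_t\le C,\qquad \phi_\tau(x-w)+|\operatorname{grad}\phi_\tau(x-w)|\le C\omega(x)e^{|w|}. \tag{A.1}$$

Let $n_Q$ be the number of design points in a dyadic cube $Q$ of side $2^{-j}$. Then $E_Wn_Q\le Cn/D$ and

$$E_W(e^{n_Q}-1)\le2E_Wn_Q\exp(2E_Wn_Q).$$

Summing over $Q$ and using $n/D\ge\log n$ gives $E_W\exp(\max_Qn_Q)\le e^{Cn/D}$. Hence

$$P_W\big(\max_Qn_Q>Cn/D+x\big)\le e^{-x},\qquad x>0. \tag{A.2}$$

In particular, $\Lambda:=(D/n)\max_Qn_Q$ has conditional $L_p$ norm at most $C$ for $2\le p\le2+\log n$.

We use three standard facts. In them, $\varsigma_t$ are independent random signs and $p\ge2$.

First, the functions $(x,y)\mapsto I(y\le b'r(x))$ form a VC class. Its $L_2$ covering numbers at radius $\epsilon<1$ are at most $(C/\epsilon)^C$ under every probability measure, with $C$ depending only on $q$ ([24], Section 2.6). The vectors $(\nabla S_t(b))_t$ inherit such a bound under every probability weighting of $t$. The entropy bound for sub-Gaussian processes ([24], Section 2.2) then gives, for fixed data and constants $c_t$,

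$$\Big\|\sup_b\Big|\sum_t\varsigma_tc_t\nabla S_t(b)\Big|\Big\|_p\le C\Big(p\sum_tc_t^2\Big)^{1/2}. \tag{A.3}$$

The same holds with $S_t$ in place of $\nabla S_t$.

Second, for a matrix $\Gamma$ with zero diagonal, the Hanson–Wright inequality [21] gives

$$\Big\|\sum_{i,t}\Gamma_{it}\varsigma_i\varsigma_t\Big\|_p\le C(\sqrt p\,\|\Gamma\|_{F}+p\|\Gamma\|_{op}), \tag{A.4}$$

in terms of the Frobenius and operator norms.

Third, for a Gaussian vector $\xi$ with covariance matrix $\mathbf V$ and a smooth function $G$ ([19], Theorem 2.2),

$$\|G(\xi)-EG(\xi)\|_p\le C_p\|\mathbf V\|_{op}^{1/2}\,\big\||\operatorname{grad}G(\xi)|\big\|_p. \tag{A.5}$$

For $a\in\mathcal A_j$, define the following elements of $\mathcal H_j$:

$$\xi_t(b):=\nabla S_t(b)\zeta_{t+a},\qquad \vartheta_t(b):=E_W\xi_t(b),\qquad \Theta_a(b):=\frac1N\sum_{t=1}^N\vartheta_t(b).$$

LEMMA A.1. *For every $\epsilon>0$, there is a $C$ such that, for large $n$ and with probability at least $1-\epsilon$, for all $b\in\mathbb R^q$ and $a\in\mathcal A_j$,*

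$$\tfrac12N\|\Theta_a(b)\|^2-C\lambda_{n,j}\le T_{j,a}(b)\le2N\|\Theta_a(b)\|^2+C\lambda_{n,j}.$$

PROOF. All moments in this proof are conditional on $W$. Put $\xi_t^0:=\xi_t-\vartheta_t$ and $\Sigma_a:=\sum_{t=1}^N\xi_t^0$.

The process $\xi_t(\cdot)$ depends only on the $X_i$ with $i\in\mathcal N_t:=\{t-1,t,t+a-1,t+a\}$. Each $\mathcal N_t$ meets at most eight others. So $\{1,\ldots,N\}$ splits into nine classes, within each of which the $\mathcal N_t$ are disjoint and the $\xi_t$ independent. Symmetrization within classes and (A.3) give, for fixed $g\in\mathcal H_j$,

$$\Big\|\sup_b|\langle\Sigma_a(b),g\rangle|\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum_{t=-m}^{N+m}g^2(X_t)\Big)^{1/2}\Big\|_p. \tag{A.6}$$

We prove the lemma separately for the two terms in the definition of $\lambda_{n,j}$.

*The first term.* Take $p=2$ in (A.6), square, and sum over the orthonormal basis $g=D^{1/2}I_Q$. This gives $E_W\sup_b\|\Sigma_a(b)\|^2\le CnD$, and hence

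$$\max_a\sup_b\|\Sigma_a(b)\|^2/N=O_p(j^2D).$$

Since $\|\xi_t\|^2\le2D$, $T_{j,a}$ differs from $N^{-1}\|N\Theta_a+\Sigma_a\|^2$ by at most $6D$. The claim follows with $j^2D$ in place of $\lambda_{n,j}$.

*The second term.* We have $\int|\xi_t|\le2$, $\int|\vartheta_t|\le2$ and, by (A.1), $\sup|\vartheta_t|\le C$. Thus $\langle\xi_i,\vartheta_t\rangle$ and $\langle\vartheta_i,\vartheta_t\rangle$ are bounded. Only $O(N)$ pairs $(i,t)$ have $\mathcal N_i\cap\mathcal N_t\ne\emptyset$. It follows that

$$T_{j,a}=N\|\Theta_a\|^2+2\langle\Sigma_a,\Theta_a\rangle+U_a+R_a,\qquad U_a:=\frac1N\sum_{\mathcal N_i\cap\mathcal N_t=\emptyset}\langle\xi_i^0,\xi_t^0\rangle, \tag{A.7}$$

where

$$\sup_b|R_a(b)|\le C+\frac1N\sum_{|i-t|\ge2,\ \mathcal N_i\cap\mathcal N_t\ne\emptyset}|\langle\zeta_{i+a},\zeta_{t+a}\rangle|.$$

Since $E_WK_j(X_i,X_t)\le C$ for $i\ne t$, the right side has bounded mean. Hence $\max_a\sup_b|R_a|=O_p(\log^2n)$.

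Consider the linear term in (A.7). We have

$$\|\Theta_a(b)-\Theta_a(\tilde b)\|\le C\sqrt D\,N^{-1}\sum_{t=0}^NE_W|S_t(b)-S_t(\tilde b)|.$$

So, given $W$, the set $\{\Theta_a(b):b\in\mathbb R^q\}$ has a nonrandom $n^{-2}$-net with at most $n^C$ elements. Also $\sum_tg^2(X_t)\le\Lambda n\|g\|^2$ for $g\in\mathcal H_j$. Use (A.6) with $p=\log n$, Markov's inequality and a union bound. With probability tending to one,

$$\sup_b|\langle\Sigma_a(b),g\rangle|\le C(n\log n)^{1/2}\|g\|$$

for all $a$ and all $g$ in the corresponding net. Since $\|\Sigma_a\|\le Cn^{3/2}$, on this event

$$2|\langle\Sigma_a(b),\Theta_a(b)\rangle|\le\tfrac12N\|\Theta_a(b)\|^2+C\log n\qquad\text{for all }a,b.$$

It remains to bound $U_a$. We decouple by a random partition, as in [21]. Color each time point red or blue by independent fair coins. The probability that $\mathcal N_i$ is entirely red and $\mathcal N_t$ entirely blue is zero if these sets meet. Otherwise it is $2^{-4}$ when $a=0$ and $2^{-8}$ when $a\ne0$. Hence $U_a$ is a constant multiple of the average, over colorings, of

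$$N^{-1}\Big\langle\sum_{\mathcal N_i\text{ red}}\xi_i^0,\sum_{\mathcal N_t\text{ blue}}\xi_t^0\Big\rangle.$$

Split both sums into the nine classes. Symmetrize the red sum given the blue variables, and then the blue sum given the red variables and their signs. It thus suffices to bound, uniformly over disjoint index sets $A_1,A_2$, the $L_p$ norm of

$$\sup_b\Big|\sum_{i\in A_1,\,t\in A_2}\varsigma_i\varsigma_t\nabla S_i(b)\nabla S_t(b)\Gamma_{it}\Big|,\qquad \Gamma_{it}:=\langle\zeta_{i+a},\zeta_{t+a}\rangle/N. \tag{A.8}$$

Fix the data. Then $|\Gamma_{it}|\le2D/N$ and $\sum_t|\Gamma_{it}|\le C\Lambda$, so $\sum_t\Gamma_{it}^2\le C\Lambda D/N$. Write $|e|_N^2:=N^{-1}\sum_te_t^2$. For $e,\tilde e\in\{-1,0,1\}^N$, the matrix with entries $(e_ie_t-\tilde e_i\tilde e_t)\Gamma_{it}$ on $A_1\times A_2$ has Frobenius norm at most $C(\Lambda D)^{1/2}|e-\tilde e|_N$ and operator norm at most $C\Lambda$.

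Chain from the zero vector through $2^{-l}$-nets of the set $\{(\nabla S_t(b))_t:b\in\mathbb R^q\}$. Distinct vectors are at least $N^{-1/2}$ apart, so the chain ends after $C\log n$ steps. At step $l$ there are at most $e^{Cl}$ links, each of length at most $C2^{-l}$. Bound their maximum by (A.4), with moment order $p+l$. For $2\le p\le2+\log n$, the $L_p$ norm of (A.8) over the signs is then at most

$$C\sum_{l\le C\log n}\big\{2^{-l}\sqrt{(p+l)\Lambda D}+(p+l)\Lambda\big\}\le C\big\{\sqrt{p\Lambda D}+\Lambda\log^2n\big\}.$$

Since $\|\Lambda\|_p\le C$, we get $\|\sup_b|U_a|\|_p\le C(\sqrt{pD}+\log^2n)$. Take $p=2+\log j$, so that $|\mathcal A_j|^{1/p}\le C$. Then

$$\max_a\sup_b|U_a|=O_p\big(\sqrt{D\log(j+1)}+\log^2n\big).$$

In view of (A.7), this completes the proof. □

The next lemma handles the memory of the design. For $k\ne0$, let $\varphi_k(x,y)=Ef_0(x)f_k(y)$ be the density of $(X_0,X_k)$.

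LEMMA A.2. *For every finite $A\subset\mathbb Z$, $k\ne0$, $p\ge2$ and $x,y\in\mathbb R^d$,*

$$\Big\|\sum_{t\in A}\{f_t(x)f_{t+k}(y)-\varphi_k(x,y)\}\Big\|_p\le C_p\,\omega(x)\omega(y)|A|^h, \tag{A.9}$$

$$\Big\|\sum_{t\in A}\{f_t(y)-f_{t-1}(y)\}\Big\|_4\le C\omega(y)|A|^{1/2}. \tag{A.10}$$

PROOF. The sum in (A.9) involves at most $2|A|$ of the vectors $W_t$, each in at most two terms. By (A.1), the length of its gradient has $L_p$ norm at most $C_p\omega(x)\omega(y)|A|^{1/2}$. The covariance matrix of these vectors has absolute row sums, and hence operator norm, at most $C|A|^{2h-1}$. Now apply (A.5).

For (A.10) we use a coupling in the spirit of [3]. Fix $t$. In the Gaussian Hilbert space generated by the centered process $W$, let $\mathcal D$ be the span of the coordinates of $W_t-W_{t-1}$. The centered coordinates of $W_t$ and of $W_{t-1}$ have the same Gram matrix, and they have the same projections on $\mathcal D^\perp$. Their projections on $\mathcal D$ therefore have the same Gram matrix. So some orthogonal map of $\mathcal D$ carries the former projections to the latter. Extend it by the identity on $\mathcal D^\perp$, apply it to the centered process, and restore the mean.

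The resulting process $W^*$ has the law of $W$, and $W_t^*=W_{t-1}$. Moreover, $W_i^*-W_i$ is Gaussian, and its $L_2$ norm is at most twice that of the projection of $W_i-EW_i$ on $\mathcal D$. Therefore

$$\sum_i\big\||W_i^*-W_i|\big\|_8\le C\sum_i|\operatorname{Cov}(W_i,W_t-W_{t-1})|\le C.$$

Let $\mathcal M$ be the sum in (A.10), and let $\mathcal M^*$ be the same function of $W^*$. Since $\mathcal M=\sum_ic_if_i(y)$ with $|c_i|\le1$, the mean value theorem and (A.1) give $\|\mathcal M^*-\mathcal M\|_4\le C\omega(y)$. Equality in law gives $Ef_t(y)\mathcal M^3=Ef_{t-1}(y)\mathcal M^{*3}$. By the Hölder inequality,

$$E\{f_t(y)-f_{t-1}(y)\}\mathcal M^3=Ef_{t-1}(y)(\mathcal M^{*3}-\mathcal M^3)\le C\omega^2(y)\|\mathcal M\|_4^2.$$

Summing over $t\in A$ yields $\|\mathcal M\|_4^4\le C\omega^2(y)|A|\,\|\mathcal M\|_4^2$, which is (A.10). □

LEMMA A.3. *For every $\epsilon>0$, there is a $C$ such that, for large $n$ and with probability at least $1-\epsilon$, the following hold for all $b\in\mathbb R^q$, $c\in\mathbb R$, $g\in\mathcal H_j$ and $a\in\mathcal A_j$, with $\Delta$ as in Lemma 3.2:*

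$$|\langle\Theta_a(b),g\rangle-I(a=0)\mathcal E(\Delta,g)|\le\|g\|\{\epsilon\|\Delta\|_\omega+Cjn^{-1/2}\}, \tag{A.11}$$

$$\Big|\frac1N\sum_{t=1}^NS_t(b)-\int F_n(v_b(x))\varphi(x)\,dx\Big|\le\epsilon. \tag{A.12}$$

PROOF. Summation by parts and the bound $E_W|g(X_t)|\le C\|g\|$ give

$$N\langle\Theta_a(b),g\rangle=\sum_{e=\pm1}\sum_{t=1}^NE_WS_t(b)\{g(X_{t+a})-g(X_{t+a+e})\}+O(\|g\|). \tag{A.13}$$

Write $S_t(b)=I(u_t\le c)+\chi_t(X_t)$, where $\chi_t(x):=I(u_t\le v_b(x))-I(u_t\le c)$.

*The contribution of $I(u_t\le c)$.* This equals $\sum_e\langle\mathcal M_{a,e,c},g\rangle$, where

$$\mathcal M_{a,e,c}:=\sum_{1\le t\le N:\,u_t\le c}(f_{t+a}-f_{t+a+e}).$$

Order $1,\ldots,N$ by the values of $u_t$. The index set above is an initial segment, and so is a disjoint union of dyadic blocks, at most one of each length $2^l$. By (A.10),

$$\Big\|\sup_c|\mathcal M_{a,e,c}(y)|\Big\|_4\le C\omega(y)\sum_{2^l\le N}(N2^{-l})^{1/4}2^{l/2}\le C\omega(y)n^{1/2}.$$

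Square, integrate over $y$, and sum over $a$ and $e$. This gives $\max_{a,e}\sup_c\|\mathcal M_{a,e,c}\|=O_p(jn^{1/2})$, as required for (A.11).

*The contribution of $\chi_t$.* This equals

$$\sum_e\iint\sum_t\chi_t(x)f_t(x)f_{t+e}(y)\{g(x)-g(y)\}\,dx\,dy\qquad\text{if }a=0, \tag{A.14}$$

$$\sum_e\iint\sum_t\chi_t(x)f_t(x)\{f_{t+a}(y)-f_{t+a+e}(y)\}g(y)\,dx\,dy\qquad\text{if }a\ne0. \tag{A.15}$$

Let $\mathcal S$ be the family of nonempty sets $\{1\le t\le N:c_1<u_t\le c_2\}$, $-\infty\le c_1<c_2$. It has at most $n^2$ members. Let $\Omega_k(x,y)$ be the maximum over $A\in\mathcal S$ of the absolute value of the sum in (A.9), divided by $\omega(x)\omega(y)|A|^h$. By (A.9), $\|\Omega_k(x,y)\|_p\le C_pn^{2/p}$. Put

$$\Xi^2:=\sum_k\iint\Omega_k^{2/(1-h)}(x,y)\,\omega(x)\omega(y)\,dx\,dy,$$

where $k$ runs over the nonzero elements of $\mathcal A_j+\{-1,0,1\}$. Taking $p=8/(1-h)$ gives $E\Xi^2\le Cn^{1/2}\log^2n$, so $\Xi=o_p(n^{1/2})$. By Young's inequality, for any $\epsilon'>0$,

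$$|A|^h\Omega_k\le\epsilon'|A|+C_{\epsilon'}\Omega_k^{1/(1-h)}. \tag{A.16}$$

For each $x$, the sequence $t\mapsto\chi_t(x)$ is zero or, up to sign, the indicator of a member of $\mathcal S$. Its sum is $N\Delta(x)$. In (A.14) and (A.15), replace every product $f_t(x)f_{t+k}(y)$ by $\varphi_k(x,y)$. By (A.16) and the Cauchy–Schwarz inequality, each replacement causes an error of at most

$$\iint\{\epsilon'N|\Delta(x)|+C_{\epsilon'}\Omega_k^{1/(1-h)}\}\{|g(x)|+|g(y)|\}\,\omega(x)\omega(y)\,dx\,dy\le C\|g\|\{\epsilon'N\|\Delta\|_\omega+C_{\epsilon'}\Xi\}.$$

After the replacement, (A.14) becomes

$$N\sum_eE\Delta(X_0)\{g(X_0)-g(X_e)\}=N\mathcal E(\Delta,g),$$

by stationarity. Likewise, (A.15) becomes

$$N\sum_e\iint\Delta(x)(\varphi_a-\varphi_{a+e})(x,y)g(y)\,dx\,dy. \tag{A.17}$$

As $|k|\to\infty$, $\varphi_k(x,y)\to\varphi(x)\varphi(y)$ locally uniformly, under a common Gaussian bound. So the convergence is uniform after division by $\omega(x)\omega(y)$. Since $|a|\ge L\to\infty$, (A.17) is $o(1)N\|\Delta\|_\omega\|g\|$. Choosing $\epsilon'$ small proves (A.11).

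For (A.12), symmetrization and (A.3) give $\sup_b|\sum_t\{S_t(b)-E_WS_t(b)\}|=O_p(n^{1/2})$. Moreover,

$$\sum_tE_WS_t(b)=\iint\sum_{t:\,u_t\le v_b(x)}f_t(x)f_{t+1}(y)\,dx\,dy.$$

By (A.16), this differs from $N\int F_n(v_b)\varphi$ by at most $C(\epsilon'N+C_{\epsilon'}\Xi)$. □

PROOF OF LEMMA 3.2. Apply Lemmas A.1 and A.3 with $\epsilon/3$. Then (3.5) follows from (2.2) and (A.12). If $b\in\mathcal C_n$, then $T_{j,0}(b)\le T_{j,a}(b)$ for some $a\in\mathcal A_j\setminus\{0\}$. Lemma A.1 gives

$$\|\Theta_0(b)\|\le2\|\Theta_a(b)\|+C(\lambda_{n,j}/n)^{1/2}.$$

Taking $g=\Theta_a(b)$ in (A.11) gives $\|\Theta_a(b)\|\le(\epsilon/3)\|\Delta\|_\omega+Cjn^{-1/2}$. Now (A.11) with $a=0$ and the bound $j^2\le C\lambda_{n,j}$ yield (3.6). □

PROOF OF LEMMA 3.1. Fix $\epsilon>0$. By Markov's inequality there is an $R$ such that, with probability at least $1-\epsilon$, fewer than $\eta N/4$ of the indices $1\le t\le N$ have $|u_t|\vee|u_t^0|>R$. On this event, the quantiles in (3.1) lie in $[-R,R]$.

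Cover $[-R-1,R+1]$ by $O(n^{1/2})$ consecutive intervals $J$ of length $n^{-1/2}$. The sum $\sum_tP(u_t\in J\mid\mathcal F_{t-1})$ is always at most $Cn^{1/2}$. On the above event it is at least $c_Rn^{1/2}$, for some $c_R>0$. The martingale

$$\sum_t\{I(u_t\in J)-P(u_t\in J\mid\mathcal F_{t-1})\}$$

has fourth moment $O(n)$, by Rosenthal's inequality ([10], Theorem 2.12). Hence, outside a further event of probability $O(n^{-1/2})$, every $J$ contains between $c_Rn^{1/2}/2$ and $2Cn^{1/2}$ of the errors. This gives (3.1) for $|y-c|\le1$. For other $y$, use the monotonicity of $F_n$ and $0\le F_n\le1$. □

PROOF OF THEOREM 4.1. (a) Let $\mathbf V$ be the covariance matrix of the $n$ errors. Its eigenvalues are bounded away from zero. As in [1], Parseval's identity and the Cauchy–Schwarz inequality give

$$\mathbf 1'\mathbf V^{-1}\mathbf 1=\sup_{w\ne0}\frac{(\mathbf 1'w)^2}{w'\mathbf Vw}\le C\int_{-\pi}^\pi\min(n^2,\lambda^{-2})|\lambda|^{2H-1}d\lambda\le Cn^{2-2H}.$$

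Given the design, the vector $(\{Y_t-\beta'r(X_t)\}/\sigma(X_t))_t$ is Gaussian with covariance $\mathbf V$. Its mean is zero under $P_0$ and $(\theta_n+\nu_n\delta(X_t))_t$ under the alternative. The Kullback–Leibler divergence, in either order, is therefore at most $C(n^{2-2H}\theta_n^2+n\nu_n^2)$.

If this bound tends to zero, so does the total variation distance. If it is bounded along a subsequence, then $P_0$ is contiguous to the alternative along that subsequence, and the power cannot tend to one.

(b) We use a mixture over resolutions, following [15] and [23]. Fix a $(q+2)$-dimensional space of smooth functions with compact support in $(0,1)^d$. For each dyadic cube $Q\subset[0,1]^d$ of side $2^{-j}$, rescale this space to $Q$. Since $\dim\mathcal L\le q+1$, the rescaled space contains a function $g_Q$ with $\sup|g_Q|=1$ that is orthogonal to $\mathcal L$ in $L_2(\varphi)$. With $l_n:=\log\log n$, a constant $0<c_0\le1$ and signs $\varsigma_Q$, put

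$$\delta_{j,\varsigma}:=a_j\sum_Q\varsigma_Qg_Q,\qquad a_j:=c_0(D_jl_n/n^2)^{1/4}.$$

Define $s(j)$ by $2^{j(4s(j)+d)}=n^2/l_n$. Then $a_j=c_02^{-js(j)}=c_0\rho_n(s(j))$. Also

$$\varrho(\delta_{j,\varsigma})=\|\delta_{j,\varsigma}\|_\varphi\asymp\|\delta_{j,\varsigma}\|_\omega\asymp a_j.$$

So, for suitable $M$ and $c_*$, $\delta_{j,\varsigma}\in\mathcal F(s(j),M,c_*\rho_n(s(j)))$ whenever $s_1\le s(j)\le s_2$. These $j$ are admissible for large $n$, and they fill an interval of length of order $\log n$. Choose among them a set $\mathcal J$ with $|\mathcal J|\asymp\sqrt{\log n}$ and gaps at least $\sqrt{\log n}$.

Since $f_u$ is bounded away from zero, $u$ is the sum of a stationary Gaussian process and an independent Gaussian white noise of variance $\tau_u^2>0$. Revealing the first summand can only help a test. Given the design, we may thus suppose that one observes $\delta(X_t)$ plus this white noise.

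Let $\mathcal R_n$ be the likelihood ratio for the uniform mixture over $j\in\mathcal J$ and over the signs. By (A.2), with probability tending to one, $\max_Qn_Q\le Cn/D_j$ for all $j\in\mathcal J$. Fix such a design. For $j\le k$ in $\mathcal J$ and independent sign vectors $\varsigma,\tilde\varsigma$, average first over $\tilde\varsigma$ and use $\cosh x\le e^{x^2/2}$. This gives

$$E_{\varsigma,\tilde\varsigma}\exp\Big\{\tau_u^{-2}\sum_t\delta_{j,\varsigma}(X_t)\delta_{k,\tilde\varsigma}(X_t)\Big\}\le\exp(Ca_j^2a_k^2n^2/D_k)=\exp\{Cc_0^4l_n(D_j/D_k)^{1/2}\}.$$

The second moment of $\mathcal R_n$ under the null is the average of the left side over all pairs $(j,k)$. Hence

$$E_0\mathcal R_n^2\le|\mathcal J|^{-1}(\log n)^{Cc_0^4}+\exp\{Cl_n2^{-\sqrt{\log n}/2}\}.$$

For small $c_0$, this tends to one. The total variation distance between the mixture and $P_0$ therefore tends to zero, which proves (b). □

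## REFERENCES

[1] ADENSTEDT, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* **2** 1095–1107.

[2] ARIAS-CASTRO, E., PELLETIER, B. and SALIGRAMA, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* **30** 448–471.

[3] CHATTERJEE, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* **138** 305–321.

[4] COUDIN, E. and DUFOUR, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econom. J.* **12** S19–S49.

[5] EFROMOVICH, S. (1999). How to overcome the curse of long-memory errors. *IEEE Trans. Inform. Theory* **45** 1735–1741.

[6] GAO, J., WANG, Q. and YIN, J. (2011). Specification testing in nonlinear time series with long-range dependence. *Econometric Theory* **27** 260–284.

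[7] GAO, J., WANG, Q. and YIN, J. (2013). Long-range dependent time series specification. *Bernoulli* **19** 1714–1749.

[8] GIRAITIS, L., KOUL, H. L. and SURGAILIS, D. (2012). *Large Sample Inference for Long Memory Processes*. Imperial College Press, London.

[9] GUO, H. and KOUL, H. L. (2008). Asymptotic inference in some heteroscedastic regression models with long memory design and errors. *Ann. Statist.* **36** 458–487.

[10] HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

[11] HARRIS, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

[12] HIDALGO, J. (2008). Specification testing for regression models with dependent data. *J. Econometrics* **143** 143–165.

[13] HOROWITZ, J. L. and SPOKOINY, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69** 599–631.

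[14] HOROWITZ, J. L. and SPOKOINY, V. G. (2002). An adaptive, rate-optimal test of linearity for median regression models. *J. Amer. Statist. Assoc.* **97** 822–835.

[15] INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[16] JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

[17] KOUL, H. L., BAILLIE, R. T. and SURGAILIS, D. (2004). Regression model fitting with a long memory covariate process. *Econometric Theory* **20** 485–512.

[18] KULIK, R. and RAIMONDO, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. *Ann. Statist.* **37** 3396–3430.

[19] PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

[20] ROBINSON, P. M. and HIDALGO, F. J. (1997). Time series regression with long-range dependence. *Ann. Statist.* **25** 77–104.

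[21] RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

[22] SHAO, X. (2015). Self-normalization for time series: A review of recent developments. *J. Amer. Statist. Assoc.* **110** 1797–1817.

[23] SPOKOINY, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.

[24] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[25] YANG, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* **7** 633–655.

[26] YAO, S., ZHOU, Y. and ZHANG, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.

[27] YUAN, A. E. and SHOU, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biol.* **22** e3002758.

[28] ZHENG, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* **75** 263–289.
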